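# Optimization with Orthogonality Constraint from a Fixed Pool of Submanifolds: the Trade-off between Size and Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian random submanifold descent (RSDM) minimizes a function of an $n\times p$ orthonormal matrix by rotating it within an $r$-dimensional subspace that is redrawn at every iteration. We ask how much speed is lost when the subspaces must come from a pool of size $S$, fixed once for all objectives. Above an explicit threshold on $S$, the optimal number of iterations to reach an $\epsilon$-stationary point is of order
$$\frac{n^2}{r^2}\min\Big\{1,\ \frac{p+r}{n}+\frac pS\Big\}\cdot\frac{L\Delta_0}{\epsilon^2}.$$
The upper and lower bounds match without logarithmic factors. The lower bound covers every pool, every order chosen independently of the objective, and every step rule with sufficient decrease. For fresh orthogonal sampling, the known factor $n^2/r^2$ improves to the optimal $n(p+r)/r^2$, while for permutation sampling it cannot be improved. When $p+r$ is a small fraction of $n$, a pool needs order $np/r^2+np/(p+r)$ subspaces to match fresh sampling, and this many suffice. This can be far more than convergence alone requires.

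## 1 Introduction

We study the problem
$$\min_{X\in\mathrm{St}(n,p)}F(X),\qquad \mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},\tag{1}$$
for a smooth function $F$. It includes principal component analysis, Procrustes alignment and the training of networks with orthogonal weights.

Riemannian solvers for (1) pay for a retraction at each step. Han, Poirion and Takeda (2025) reduce this cost with RSDM, which moves the iterate along the orbit of a random copy of $\mathcal O(r)$ in $\mathcal O(n)$. For both orthogonal and permutation sampling, they bound the iteration count by $O(n^2/r^2)$ times the usual bound for gradient descent. They also derandomize the method by sweeping through a list of submanifolds. The list they construct has $n!/(n-r)!$ entries.

This raises a question: *how many different submanifolds does the method need, and how does its speed depend on that number?* A dimension count suggests that a pool should work well once its submanifolds span every tangent space with room to spare. This is correct for convergence but wrong for speed. Our contributions are the following.

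- We give a stepsize adapted to the submanifold, and show that a suitable pool of size $S$ achieves the iteration factor
$$N_S=\frac{n^2}{r^2}\min\Big\{1,\ \frac{p+r}{n}+\frac pS\Big\}\tag{2}$$
for all objectives at once, provided $S$ exceeds an explicit threshold. Fresh orthogonal sampling achieves $N_\infty\asymp n(p+r)/r^2$.
- We prove a *matching lower bound* for every pool. The term $p/S$ arises because the columns of a minimizer can be aligned with the pool so that every useful rotation also causes a large unwanted displacement.
- We deduce the *smallest pool with full speed* and compare it with the smallest pool that guarantees convergence. For $r=p\ll n$, their sizes are of order $n$ and $n/p$ respectively.

### 1.1 Related Works

Rotations of a few rows or columns underlie the coordinate methods of Shalit and Chechik (2014), Yuan (2023) and Han et al. (2024). Gutman and Ho-Nguyen (2023) give sufficient conditions on selection rules for tangent subspaces. Cheung et al. (2024) update blocks of columns, and Goyens et al. (2026) sketch an infeasible method. These last two use different updates from RSDM, so our lower bound does not concern them.

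In Euclidean space, stepsizes that depend on the block are classical (Nesterov, 2012). Omiya et al. (2026) compare Haar and coordinate sketches under matrix smoothness. Ma et al. (2026) show advantages of fresh sketches over a single reused sketch in ridge regression. We know of no earlier bound like (2), nor of a matching lower bound for RSDM.

Two of our tools have close precedents. Lemma A.2 extends to blocks the lower isometry bound of Cai and Zhang (2015) for rank-one measurements. The dimension count in Proposition 5.10 adapts to skew-symmetric forms the incidence argument of Carlini et al. (2012) for quadrics containing generic subspaces.

## 2 Preliminaries

We use the Euclidean metric on $\mathrm{St}(n,p)$, so $\mathrm{grad}F(X)=\nabla F(X)-X\,\mathrm{sym}(X^\top\nabla F(X))$. Put
$$M(X)=\mathrm{skew}(\nabla F(X)X^\top).$$
This matrix has rank at most $2p$. By Han et al. (2025, Lemma 5.3),
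$$\|M(X)\|^2\ge\tfrac12\|\mathrm{grad}F(X)\|^2.\tag{3}$$

A *frame* is a matrix $P\in\mathbb R^{r\times n}$ with $PP^\top=I_r$. It is a *coordinate frame* if its rows are rows of $I_n$. Each frame defines a submanifold through $X$,
$$\mathcal M_P(X)=\{U_P(Y)X:Y\in\mathcal O(r)\},\qquad U_P(Y)=I_n+P^\top(Y-I_r)P.$$
The Riemannian gradient of $Y\mapsto F(U_P(Y)X)$ at $I_r$ is $PM(X)P^\top$. A *pool* is a list of frames $P_1,\dots,P_S$.

**Notations.** Throughout, $2\le r<n$ and $1\le p\le n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. We set $\mathrm{sym}(A)=(A+A^\top)/2$ and $\mathrm{skew}(A)=(A-A^\top)/2$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ denotes equality up to such constants. Finally, $F^*$ is the minimum in (1) and $\Delta_0=F(X_0)-F^*$.

## 3 Submanifold Descent from a Pool

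A rotation within $\mathcal M_P(X)$ acts only on $PX$. When $PX$ is small, a large rotation moves $X$ very little, and a longer step is safe. We therefore replace the smoothness constant $L$ by
$$L_P(X)=L\|PX\|_2^2+\|PX\|_2\,\|P\nabla F(X)\|_2 .$$

> **Algorithm 1** RSDM from a pool
>
> 1. Choose $X_0\in\mathrm{St}(n,p)$.
> 2. **for** $k=0,\dots,K-1$ **do**
> 3. &emsp;Draw $P$ uniformly from the pool.
> 4. &emsp;Compute $\Omega_k=PM(X_k)P^\top$.
> 5. &emsp;Set $X_{k+1}=U_P\big(\exp(-\Omega_k/L_P(X_k))\big)X_k$.
> 6. **end for**

If $L_P(X_k)=0$, then $\Omega_k=0$, and we read $0/0$ as $0$.

## 4 Pools and Complexities

**Haar pool.** Draw $S$ independent Haar frames once, for instance $P_s=(G_sG_s^\top)^{-1/2}G_s$ with standard Gaussian $G_s\in\mathbb R^{r\times n}$. Given $\nabla F(X_k)$, an iteration costs $O(npr+r^3)$, including the two spectral norms.

**Covering pool.** Split $\{1,\dots,n\}$ into $\lceil n/h\rceil$ groups of size at most $h=\lfloor r/2\rfloor$. For each pair of groups, take a coordinate frame containing both. This pool has at most $8n^2/r^2$ frames. Every pair of indices is covered, so $\sum_s\|P_sMP_s^\top\|^2\ge\|M\|^2$ for all $M$.

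## 5 Theoretical Guarantees

All proofs are in the Appendix.

**Assumption 5.1.** $\nabla F$ is $L$-Lipschitz on the convex hull of $\mathrm{St}(n,p)$. Moreover, $\|\nabla F(X)\|_2\le L$ for all $X\in\mathrm{St}(n,p)$ with $F(X)\le F(X_0)$.

By compactness, every $C^2$ function satisfies this for some $L$.

**Lemma 5.2.** *Under Assumption 5.1, let $F(X)\le F(X_0)$ and $\Omega=PM(X)P^\top$. Let $X^+=U_P(e^{-\eta\Omega})X$, where $\eta>0$ and $\eta L_P(X)\le1$. Then $L_P(X)\le2L$ and*
$$F(X)-F(X^+)\ge\frac\eta2\|\Omega\|^2\ge\frac L2\|X^+-X\|^2.$$

### 5.1 Main Results

Table 1 summarizes the results.

| | Han et al. (2025) | This work |
|---|---|---|
| Iteration factor, permutation sampling | $O(n^2/r^2)$ | $\Theta(n^2/r^2)$ |
| Iteration factor, orthogonal sampling | $O(n^2/r^2)$ | $\Theta(n(p+r)/r^2)$ |
| Iteration factor, best pool of size $S\ge CS_1$ | — | $\Theta(N_S)$ |
| Frames in a deterministic sweep | $n!/(n-r)!$ | $\Theta(n(p+r)/r^2)$ |

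*Table 1. The iteration factor multiplies $L\Delta_0/\epsilon^2$.*

The threshold in the table is
$$S_1=\min\Big\{\frac{np}{r^2}+\frac{n\sqrt p}{r},\ \frac{n^2}{r^2}\Big\}.$$

The iterates depend on the pool, so we need estimates that hold for all matrices simultaneously.

**Proposition 5.3.** *There is an absolute constant $\kappa\ge4$ with the following property. Let $r\le n/4$ and $S\ge\kappa(np/r^2+n\sqrt p/r)$. With probability at least $1-CSe^{-n/32}$, a Haar pool satisfies*
$$\frac1S\sum_s\|P_sMP_s^\top\|\ge c\,\frac rn\|M\|\quad\text{for all }M\in\mathbb R^{n\times n}\text{ of rank at most }2p,\tag{4}$$
$$\frac1S\sum_s\|P_sZ\|_2^2\le C\min\Big\{1,\frac{p+r}n+\frac pS\Big\}\|Z\|_2^2\quad\text{for all }Z\in\mathbb R^{n\times p}.\tag{5}$$

Inequality (4) controls how much of the gradient the pool sees. Inequality (5) controls the stepsize.

#### 5.1.1 Upper Bound

**Theorem 5.4.** *For every $S\ge CS_1$, there is a pool of at most $S$ frames, depending only on $n,p,r,S$, such that Algorithm 1 satisfies*
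$$\min_{k<K}\mathbb E\|\mathrm{grad}F(X_k)\|^2\le C\,N_S\,\frac{L\Delta_0}{K}$$
*for all $K\ge1$ and all $F,X_0$ obeying Assumption 5.1. If also $F(X)-F^*\le\frac1{2\mu}\|\mathrm{grad}F(X)\|^2$ whenever $F(X)\le F(X_0)$, then*
$$\mathbb E[F(X_K)-F^*]\le\exp\Big(-\frac{c\mu K}{LN_S}\Big)\Delta_0 .$$
*Any pool satisfying (4) and (5) has these properties. With a fresh Haar frame at each iteration, both bounds hold with $S=\infty$.*

#### 5.1.2 Lower Bound

**Definition 5.5.** Let $\tau\in(0,1]$. An *oblivious method* uses a random or deterministic sequence of frames $P^{(0)},P^{(1)},\dots$ whose joint law does not depend on $F$ or $X_0$. Under Assumption 5.1, its iterates satisfy
$$X_{k+1}\in\mathcal M_{P^{(k)}}(X_k),\qquad F(X_k)-F(X_{k+1})\ge\tau L\|X_{k+1}-X_k\|^2 .$$

The inequality is the usual sufficient decrease condition (Attouch et al., 2013). The frames need not be independent, and the steps may use full knowledge of $F$. By Lemma 5.2, the definition with $\tau=1/2$ covers Algorithm 1, its cyclic and reshuffled variants, and RSDM with the exponential retraction and stepsize $1/(2L)$.

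**Theorem 5.6.** *Fix $L>0$, $K\ge1$, and an oblivious method whose frames lie in a given pool of size $S$, where $S=\infty$ means no restriction. There are a convex quadratic $F$ and a point $X_0$, obeying Assumption 5.1 with $\Delta_0>0$, such that with probability at least $1/2$,*
$$\min_{k\le K}\|\mathrm{grad}F(X_k)\|^2\ge c\,L\Delta_0\min\Big\{1,\frac{\tau N}{K}\Big\},\qquad N=N_S.\tag{6}$$
*If all frames are coordinate frames, one may take $N=n^2/r^2$. If $S<n(p+r)/(8r^2)$, one may take $N=\infty$.*

Say that a pool has *full speed with constant $\beta\ge1$* if some oblivious method using it satisfies $\min_{k<K}\mathbb E\|\mathrm{grad}F(X_k)\|^2\le\beta N_\infty L\Delta_0/K$ for all $K$ and all admissible $F,X_0$.

**Corollary 5.7.** *Let $S_2=\dfrac{np}{r^2}+\dfrac{np}{p+r}$. Some pool of at most $CS_2$ frames has full speed with an absolute constant and $\tau=1/2$. Conversely, if $p+r\le c\tau n/\beta$, every pool that has full speed with constant $\beta$ contains at least $c\tau S_2/\beta$ frames.*

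**Remark 5.8 (The trade-off between size and speed).** Take $r=p\le n^{2/3}$. For $Cn/\sqrt p\le S\le n$, the optimal factor is of order $n^2/(pS)$. The iteration count thus falls in inverse proportion to the pool size until $S$ reaches order $n$. In contrast, no choice of coordinate frames improves on $n^2/r^2$. Orthogonal sampling is therefore faster than permutation sampling, in worst-case iterations, by a factor of order $n/(p+r)$.

**Remark 5.9 (Adaptive selection).** If $S\le e^r$, then (6) with $N=N_S$ also holds when frames are picked from the pool with full knowledge of $F$, for example greedily. This is shown at the end of Section A.4.

### 5.2 Exact Convergence

Call a pool *complete* if for some $\gamma>0$,
$$\sum_s\|P_sMP_s^\top\|^2\ge\gamma\|M\|^2\quad\text{for all skew-symmetric }M\text{ of rank at most }2p.\tag{7}$$
This is the non-degeneracy condition of Han et al. (2025), imposed on all possible gradients.

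**Proposition 5.10.**

*(a) Under Assumption 5.1, run Algorithm 1 in cyclic order on a complete pool. Within $K$ sweeps, some iterate has $\|\mathrm{grad}F\|^2\le48S^2L\Delta_0/(\gamma K)$. On an incomplete pool, the algorithm has a nonstationary fixed point for some linear $F$.*

*(b) Every complete pool has $S\ge n(p+r)/(8r^2)$. Almost every pool with $S\ge8n(p+r)/r^2$ is complete.*

*(c) If $p\ge\lfloor n/2\rfloor$, the least size of a complete pool is exactly*
$$\Big\lceil\max\Big\{\frac{n(n-1)}{r(r-1)},\ \frac{2n}r\Big\}\Big\rceil .$$

In the PCA experiment of Han et al. (2025), where $(n,p,r)=(2000,1500,700)$, nine fixed frames suffice and eight do not.

The hypothesis $S\ge CS_1$ in Theorem 5.4 cannot be replaced by a constant multiple of the size in (b).

**Proposition 5.11.** *If $Sr(r-1)\le n(n-1)/2$ and $2(S+1)^{t+1}\le p$ for an integer $t\ge1$, then Theorem 5.6 holds with $N=t$.*

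For example, fix a large even $m$, and take $p=r=n/m$ and $S=m^2/2$. Already $16m$ frames can be complete, and $N_S\le m^2$. Yet the iteration factor of every pool of size $S$ tends to infinity with $n$.

## 6 Conclusion

We have determined the optimal rate of oblivious submanifold descent under orthogonal sampling, under permutation sampling, and for pools of size $S\ge CS_1$. Convergence requires order $n(p+r)/r^2$ frames. When $p+r$ is a small fraction of $n$, full speed requires order $np/r^2+np/(p+r)$.

**Limitation.** We do not determine the optimal rate for pool sizes between $n(p+r)/r^2$ and $S_1$. These two sizes have the same order when $r=O(\sqrt p)$, when $p=O(1)$, and when $p\asymp n$. The hard objective is chosen after the pool, so the term $p/S$ is the cost of a guarantee that holds for all objectives at once. Finally, our bounds count iterations. For $p\ll n$ they improve the arithmetic bound for orthogonal sampling, but do not reach that of Riemannian gradient descent.

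## A Proofs

We use four standard facts. For the first two, see Davidson and Szarek (2001).

- **(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$. The distance from the vector to a set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** For an $a\times b$ standard Gaussian matrix with $a\le b$, the means of the extreme singular values lie in $[\sqrt b-\sqrt a,\sqrt b+\sqrt a]$.
- **(F3)** The unit sphere of $\mathbb R^h$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^h$. Every set of $n\times n$ matrices of rank at most $j$ and norm at most $1$ contains an $\varepsilon$-net of itself of size at most $(C/\varepsilon)^{Cnj}$. This follows from Candès and Plan (2011, Lemma 3.1).
- **(F4)** A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|\ge\sqrt{2/\pi}\,(\mathbb E\|g\|^2)^{1/2}$.

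### A.1 Proof of Lemma 5.2

Put $G=\nabla F(X)$, $a=\|PX\|_2\le1$, $b=\|PG\|_2\le L$ and $Y=e^{-\eta\Omega}$. Then $L_P=La^2+ab\le2L$.

The matrix $\Omega$ is normal with imaginary spectrum. The bounds $|e^{it}-1|\le|t|$ and $|e^{it}-1-it|\le t^2/2$ show that $\|Y-I\|\le\eta\|\Omega\|$, and that $Y-I+\eta\Omega$ has nuclear norm at most $\eta^2\|\Omega\|^2/2$. Hence $\|X^+-X\|\le\eta a\|\Omega\|$ and
$$\langle G,X^+-X\rangle=\langle PG(PX)^\top,Y-I\rangle\le-\eta\|\Omega\|^2+\tfrac12ab\,\eta^2\|\Omega\|^2 .$$
Since $\nabla F$ is $L$-Lipschitz,
$$F(X)-F(X^+)\ge\big(\eta-\tfrac12\eta^2L_P\big)\|\Omega\|^2\ge\tfrac\eta2\|\Omega\|^2.$$
The last claim follows from $\eta La^2\le1$. ∎

### A.2 Proof of Proposition 5.3

**Lemma A.1.** *Let $B_1,\dots,B_S\in\mathbb R^{h\times n}$ be independent standard Gaussian matrices. With probability at least $1-e^{-Sh}$, every matrix $Z$ with $n$ rows satisfies*
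$$\sum_s\|B_sZ\|_2^2\le C\big((n+S)\|Z\|^2+Sh\|Z\|_2^2\big).$$

*Proof.* For $v=(v_1,\dots,v_S)$, let $W(v)$ be the $S\times n$ matrix with rows $v_s^\top B_s$. For fixed unit vectors $v_s$, it is standard Gaussian. Define the convex set
$$\mathcal C=\{W'+W'':\ \|W'\|_2\le2(\sqrt n+\sqrt S),\ \|W''\|\le\sqrt{6Sh}\}.$$
By (F2), Markov's inequality and (F1), $W(v)\in\mathcal C$ except with probability $e^{-3Sh}$.

Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^h$ with at most $5^h$ points. Except with probability $5^{Sh}e^{-3Sh}\le e^{-Sh}$, we have $W(v)\in\mathcal C$ for all $v\in\mathcal N^S$. The unit ball lies in $2\,\mathrm{conv}\,\mathcal N$ and $W$ is linear, so $W(v)\in2\mathcal C$ for all unit $v_s$. Therefore
$$\Big(\sum_s\|B_sZ\|_2^2\Big)^{1/2}=\max_v\|W(v)Z\|\le4(\sqrt n+\sqrt S)\|Z\|+2\sqrt{6Sh}\,\|Z\|_2 .\qquad∎$$

**Lemma A.2.** *Let $A_s,B_s\in\mathbb R^{h\times n}$, $s\le S$, be independent standard Gaussian matrices. Let $1\le q\le n$ and $S\ge\kappa_0(nq/h^2+n\sqrt q/h)$, where $\kappa_0$ is a large absolute constant. With probability at least $1-Ce^{-n}$,*
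$$\Psi(M):=\frac1{Sh}\sum_s\|A_sMB_s^\top\|\ge\frac{\|M\|}{200}\quad\text{for all }M\text{ of rank at most }q.$$

*Proof.* Write $A$ and $B$ for the stacked $Sh\times n$ matrices. Note that $Sh\ge\kappa_0n$.

**Step 1: fixing $B$.** We claim that with probability at least $1-Ce^{-n}$,
$$\tfrac12S\sqrt h\,\|Z\|\le\sum_s\|B_sZ\|\le2S\sqrt h\,\|Z\|\quad\text{for all }Z.\tag{8}$$
The upper bound follows from $\|B\|_2\le2\sqrt{Sh}$ and Cauchy–Schwarz.

For a fixed unit vector $z$, the function $\sum_s\|B_sz\|$ is $\sqrt S$-Lipschitz in $B$ and has mean at least $0.79S\sqrt h$. It thus exceeds $0.7S\sqrt h$ except with probability $2e^{-cSh}$. A union bound over a $0.1$-net, together with the upper bound, proves (8) for vectors. For a matrix $Z$ with columns $z_i$, Minkowski's inequality gives $\sum_s\|B_sZ\|\ge\big(\sum_i(\sum_s\|B_sz_i\|)^2\big)^{1/2}$. This proves the claim.

Fix $B$ satisfying (8) and Lemma A.1. All remaining probabilities refer to $A$. For any fixed $T$, (F4) and (8) give
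$$\tfrac13\|T\|\le\mathbb E\Psi(T)\le2\|T\|.\tag{9}$$
Moreover, $\Psi(T)$ is Lipschitz in $A$ with a constant $\ell(T)$ satisfying
$$\ell(T)^2=\frac1{S^2h^2}\sum_s\|TB_s^\top\|_2^2\le\frac{C}{S^2h^2}\big((n+S)\|T\|^2+Sh\|T\|_2^2\big).$$

**Step 2: two classes of matrices.** Put $k=\lceil\sqrt q\,\rceil$ and $\varepsilon=10^{-4}$. Define
$$\mathcal A_1=\{H:\mathrm{rank}\,H\le k,\ \|H\|\le1\},$$
$$\mathcal A_2=\{T:\mathrm{rank}\,T\le q,\ \|T\|\le1,\ \|T\|_2^2\le1/k\}.$$
For $H\in\mathcal A_1$ and $T\in\mathcal A_2$,
$$nk\,\ell(H)^2\le\frac{Cnk}{Sh}\le\frac C{\kappa_0},\qquad nq\,\ell(T)^2\le C\Big(\frac{n^2q}{S^2h^2}+\frac{nq}{Sh^2}+\frac{n\sqrt q}{Sh}\Big)\le\frac C{\kappa_0}.\tag{10}$$
The two classes have $\varepsilon$-nets of sizes at most $e^{Cnk}$ and $e^{Cnq}$. For large $\kappa_0$, (F1) and (10) show that $|\Psi-\mathbb E\Psi|\le\varepsilon$ on both nets, except with probability $Ce^{-n}$.

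Let $\mathcal R$ be the set of unit-norm matrices of rank at most $q$, and let $\Gamma=\sup_{\mathcal R}\Psi<\infty$. Cutting a singular value decomposition after $k$ terms writes each $M\in\mathcal R$ as $H+T$, with $H\in\mathcal A_1$ and $T\in\mathcal A_2$. The column spaces of $H$ and $T$ are orthogonal.

The function $\Psi$ is a seminorm, and a matrix of rank at most $2q$ splits into two of rank at most $q$ and no larger norm. So $\Psi$ is $2\Gamma$-Lipschitz on matrices of rank at most $q$. Approximating $H$ and $T$ by net points gives $\Gamma\le2(2+\varepsilon+2\Gamma\varepsilon)$, and hence $\Gamma\le5$.

**Step 3: small tails.** If $\|T\|\le0.02$, then
$$\Psi(M)\ge\Psi(H)-0.1\ge\tfrac13(0.98-\varepsilon)-11\varepsilon-0.1>0.2 .$$

**Step 4: large tails.** Take an $\varepsilon$-net, of size at most $e^{Cnq}$, within the set of those $M\in\mathcal R$ with $\|T\|>0.02$. Fix a net point $M'=H'+T'$, and let $Q$ project onto the column space of $T'$.

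Condition on $A(I-Q)$. This fixes $AH'$, while $AT'$ depends only on the independent matrix $AQ$. As a function of $AQ$, the quantity $\Psi(M')$ is $\ell(T')$-Lipschitz. By the symmetry of $AQ$ and the inequality $\|Z+W\|+\|Z-W\|\ge2\|W\|$, its conditional mean is at least $\mathbb E\Psi(T')\ge1/150$.

By (F1), (10) and a union bound, $\Psi\ge1/150-\varepsilon$ on the whole net, except with probability $Ce^{-n}$. Intersecting with the event of Step 2, we obtain $\Psi(M)\ge1/150-11\varepsilon\ge1/200$. ∎

*Proof of Proposition 5.3.* Write $P_s=(G_sG_s^\top)^{-1/2}G_s$. By (F1) and (F2), all singular values of all $G_s$ lie in $[\sqrt n/4,2\sqrt n]$, except with probability $CSe^{-n/32}$.

Let $h=\lfloor r/2\rfloor\ge r/3$. Let $A_s$ consist of the first $h$ rows of $G_s$ and $B_s$ of the next $h$. Then
$$\|P_sMP_s^\top\|\ge\frac{\|G_sMG_s^\top\|}{4n}\ge\frac{\|A_sMB_s^\top\|}{4n},$$
so Lemma A.2 with $q=\min\{2p,n\}$ gives (4).

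Next, $\|P_sZ\|_2^2\le16\|G_sZ\|_2^2/n$ and $\|Z\|^2\le p\|Z\|_2^2$. Lemma A.1 applied to the $G_s$, together with $\|P_sZ\|_2\le\|Z\|_2$, gives (5). ∎

### A.3 Proof of Theorem 5.4

For $X\in\mathrm{St}(n,p)$ and $G\in\mathbb R^{n\times p}$ with $\|G\|_2\le L$, define $M$ and $L_P$ using $G$ in place of $\nabla F(X)$. It suffices to prove that, for all such $X$ and $G$,
$$\mathbb E_P\frac{\|PMP^\top\|^2}{L_P}\ge\frac{c\,\|M\|^2}{LN_S}.\tag{11}$$
Indeed, Lemma 5.2 keeps the iterates in the initial sublevel set. With (3) and (11), it gives an expected decrease of at least $c\|\mathrm{grad}F(X_k)\|^2/(LN_S)$ at step $k$. Summation gives the first bound of the theorem. Inserting the Polyak–Łojasiewicz inequality and iterating gives the second.

**Pools satisfying (4) and (5).** We have $L_P\le\frac{3L}2\|PX\|_2^2+\frac1{2L}\|PG\|_2^2$, so (5) gives $\mathbb E_PL_P\le CLN_Sr^2/n^2$. By Cauchy–Schwarz, the left side of (11) is at least $(\mathbb E_P\|PMP^\top\|)^2/\mathbb E_PL_P$. Now (4) gives (11).

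**Existence.** Since $L_P\le2L$, the covering pool satisfies (11) with $n^2/r^2$ in place of $N_S$. Let $n_0$ be a large absolute constant, and let $S\ge CS_1$ with $C\ge2\kappa$ large. There are three cases.

1. Suppose $r>n/4$ or $n\le n_0$. Then $n^2/r^2$ is bounded and $S_1,N_S\ge1$, so the covering pool works.
2. Otherwise, suppose $S\ge\kappa(np/r^2+n\sqrt p/r)$. Use a Haar pool of size $S'=\min\{S,\lceil\kappa n^2\rceil\}$, for which $N_{S'}\le2N_S$. Proposition 5.3 applies, and its probability is positive because $n>n_0$.
3. In the remaining case, $S_1=n^2/r^2$, so $S\ge2\kappa n^2/r^2$. Then $\kappa np/r^2\le S/2$, which forces $S<2\kappa n\sqrt p/r\le\sqrt{2\kappa Sp}$. Thus $S\le2\kappa p$ and $N_S\ge n^2/(2\kappa r^2)$. The covering pool works again.

**Fresh sampling.** Take a pool satisfying (11) with $S\ge n$, so that $N_S\le2N_\infty$. Since (11) holds for all $X$ and $G$, it also holds for the pool $(P_sO)_s$ for every $O\in\mathcal O(n)$. Averaging over a Haar matrix $O$ proves (11) for a Haar frame. ∎

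### A.4 Proof of Theorem 5.6

For any $X\in\mathbb R^{n\times p}$, define
$$\mathcal T_P(X)=\{\delta\in\mathbb R^{n\times p}:\ P^\top P\delta=\delta,\ \ \mathrm{sym}(X^\top\delta)=0\},$$
and let $\Pi_{P,X}$ be the orthogonal projection onto this space. For $X\in\mathrm{St}(n,p)$, it lies in the tangent space of $\mathrm{St}(n,p)$ and contains that of $\mathcal M_P(X)$. For such $X$ and $\delta\in\mathcal T_P(X)$, the matrix $R=\delta X^\top$ satisfies
$$\|R\|=\|\delta\|,\qquad P^\top PR=R,\qquad u^\top Rv=-v^\top Ru\quad\text{for }u,v\in\mathrm{range}\,X.\tag{12}$$

We first find a direction in which the submanifolds move slowly.

**Lemma A.3.** *Let $w$ be a probability distribution on frames. In each case below, there are $X\in\mathrm{St}(n,p)$ and a unit tangent vector $\xi$ at $X$ with $\mathbb E_{P\sim w}\|\Pi_{P,X}\xi\|^2\le\lambda$.*

*(a) For every $w$: $\lambda=8r^2/(n(p+r))$.*

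*(b) If $w$ is supported on fewer than $n(p+r)/(8r^2)$ frames: $\lambda=0$.*

*(c) If $w$ is supported on $S$ frames and $p\ge3$: $\lambda=16\frac{r^2}{n^2}\max\{1,S/p\}$.*

*(d) If $w$ is supported on coordinate frames: $\lambda=r^2/n^2$.*

*Proof.* **(a) and (b).** By Fubini's theorem, some $X$ has $\mathrm{rank}(PX)=\min\{p,r\}$ for $w$-almost every $P$. For such $P$, we claim that $\dim\mathcal T_P(X)\le r\min\{p,r\}$.

This is clear if $p\le r$. If $p>r$, write $\delta=P^\top E$. For $v\in\ker(PX)$ we have $(PX)^\top Ev=-E^\top PXv=0$, and hence $Ev=0$. So $E$ vanishes on a fixed subspace of codimension $r$, which proves the claim.

The tangent space of $\mathrm{St}(n,p)$ has dimension $D=p(2n-p-1)/2\ge np/4$, and
$$\frac{r\min\{p,r\}}{D}\le\frac{8r^2}{n(p+r)}.$$
Averaging over a uniform unit tangent vector $\xi$ proves (a). In case (b), the spaces $\mathcal T_P(X)$ do not span the tangent space, and we take $\xi$ orthogonal to them.

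**(c).** Divide the frames into at most $p-2$ groups, each of size at most $m=\lceil S/(p-2)\rceil\le4\max\{1,S/p\}$. Let $Q_j$ project onto the sum of the row spaces in group $j$. Its rank is at most $mr$.

Given orthonormal $a,b\in\mathbb R^n$, choose $X$ whose range contains $a$, $b$ and every $Q_jb$. Then $\xi=(ab^\top-ba^\top)X/\sqrt2$ is a unit tangent vector. Let $P$ belong to group $j$, and let $\delta\in\mathcal T_P(X)$. By (12) and $Q_jR=R$,
$$\sqrt2\,\langle\xi,\delta\rangle=-2b^\top Ra=-2(Q_jb)^\top Ra=2a^\top RQ_jb=2(Pa)^\top PRQ_jb.$$
Consequently,
$$\|\Pi_{P,X}\xi\|^2\le2\|Pa\|^2\|Q_jb\|^2.\tag{13}$$
For a uniform orthonormal pair, $\mathbb E[\|Pa\|^2\mid b]\le r/(n-1)$ and $\mathbb E\|Q_jb\|^2\le mr/n$. So the right side of (13) has mean at most $4mr^2/n^2$, and some pair proves (c).

**(d).** Some two indices $i\ne j$ occur together in $P$ with probability at most $\frac{r(r-1)}{n(n-1)}\le r^2/n^2$. If $p\ge2$, take $X$ with $e_i,e_j$ in its range and $\xi=(e_ie_j^\top-e_je_i^\top)X/\sqrt2$. If $p=1$, take $X=(e_i+e_j)/\sqrt2$ and $\xi=(e_i-e_j)/\sqrt2$. For $\delta\in\mathcal T_P(X)$, we have $R_{ij}=-R_{ji}$ in the first case and $\delta_i=-\delta_j$ in the second. In both cases $\langle\xi,\delta\rangle=0$ unless $P$ contains both indices. ∎

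**Lemma A.4.** *For an oblivious method, let $w$ be the average of the laws of $P^{(0)},\dots,P^{(K-1)}$. Suppose $\lambda>0$ and $\mathbb E_{P\sim w}\|\Pi_{P,X^*}\xi\|^2\le\lambda$ for a unit tangent vector $\xi$ at $X^*$. Then the conclusion of Theorem 5.6 holds with $N=1/\lambda$.*

*Proof.* Put $\mu=L\min\{1,\tau/(16K\lambda)\}$ and
$$F(X)=\frac L2\|X-X^*\|^2-\frac{L-\mu}2\langle\xi,X-X^*\rangle^2 .$$
Its Hessian has eigenvalues $\mu$ and $L$. Choose $X_0=X^*+\varepsilon\xi+O(\varepsilon^2)$ on the manifold. For small $\varepsilon$, we have $0<\Delta_0\le\mu\varepsilon^2$. The initial sublevel set then lies within distance $2\varepsilon$ of $X^*$, so Assumption 5.1 holds.

Define
$$\phi_\varepsilon(P)=\sup_{\|Z-X^*\|\le2\varepsilon}\|\Pi_{P,Z}\xi\|^2.$$
The equations defining $\mathcal T_P(Z)$ are closed in $(P,Z,\delta)$. By compactness of the unit ball, $\phi_\varepsilon$ is upper semicontinuous and decreases to $\|\Pi_{P,X^*}\xi\|^2$ as $\varepsilon\downarrow0$. The law $w$ does not depend on $\varepsilon$, so $\mathbb E_w\phi_\varepsilon\le2\lambda$ for small $\varepsilon$. By Markov's inequality, with probability at least $1/2$,
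$$\sum_{k<K}\phi_\varepsilon(P^{(k)})\le4K\lambda.\tag{14}$$

Let $\delta_k=X_{k+1}-X_k$ and $Z_k=(X_k+X_{k+1})/2$. Both iterates have orthonormal columns, so $\mathrm{sym}(Z_k^\top\delta_k)=0$. Hence $\delta_k\in\mathcal T_{P^{(k)}}(Z_k)$. Sufficient decrease gives $\sum_k\|\delta_k\|^2\le\mu\varepsilon^2/(\tau L)$. On the event (14), Cauchy–Schwarz yields, for every $k\le K$,
$$\langle\xi,X_k-X_0\rangle^2\le4K\lambda\cdot\frac{\mu\varepsilon^2}{\tau L}\le\frac{\varepsilon^2}4 .$$
Thus $E=X_k-X^*$ has $\|E\|\ge\varepsilon/3$ for small $\varepsilon$.

Finally, $\mathrm{sym}(X_k^\top E)=\frac12E^\top E$. For $\varepsilon\le\mu/(2L)$, this gives
$$\langle\mathrm{grad}F(X_k),E\rangle=\langle\nabla F(X_k),E\rangle-\tfrac12\langle X_k^\top\nabla F(X_k),E^\top E\rangle\ge\mu\|E\|^2-\tfrac L2\|E\|^3\ge\tfrac\mu2\|E\|^2 .$$
Therefore $\|\mathrm{grad}F(X_k)\|^2\ge\mu^2\varepsilon^2/36\ge\mu\Delta_0/36$. ∎

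*Proof of Theorem 5.6.* We have
$$N_S\le\frac{n(p+r)}{r^2}+\frac{n^2}{r^2}\min\Big\{1,\frac pS\Big\}.$$
If $S=\infty$, Lemma A.3(a) gives $\lambda\le C/N_S$. If $S<\infty$ and $p\ge3$, the better of (a) and (c) does so. If $p\le2$, either (b) applies or $S\ge n/(8r)$. In the latter case the second term is at most $16$ times the first, so (a) suffices.

Lemma A.4 now gives (6). The other two claims follow from (d), and from (b) with $\lambda=\tau/(16K)$. ∎

*Proof of Remark 5.9.* A uniform unit vector $u\in\mathbb R^D$ and a projection $\Pi$ of rank at most $d$ satisfy $\|\Pi u\|^2\le C(d+t)/D$, except with probability $e^{-t}$. Take $t=r+2$, and replace the averaging in Lemma A.3(a) and (c) by a union bound over at most $2S\le2e^r$ events. This gives $X^*$ and $\xi$ with $\max_s\|\Pi_{P_s,X^*}\xi\|^2\le\lambda=C/N_S$. For small $\varepsilon$, (14) then holds for every sequence from the pool. The rest of the proof of Lemma A.4 is unchanged. ∎

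### A.5 Proof of Corollary 5.7

If $r\le p$, then $S_2\ge np/r^2+n/2\ge n\sqrt p/r$. If $r>p$, then $S_2\ge np/(2r)\ge n\sqrt p/(2r)$. Hence $S_1\le3S_2$. Also $N_S\le2N_\infty$ for $S\ge S_2$, so Theorem 5.4 proves sufficiency.

Conversely, Theorem 5.6 with large $K$ forces $S\ge np/(8r^2)$ and $\tau N_S\le C\beta N_\infty$. The second inequality gives
$$\min\Big\{1,\frac pS\Big\}\le\frac{C\beta(p+r)}{\tau n}<1 .$$
Thus $S\ge c\tau np/(\beta(p+r))$. ∎

### A.6 Proof of Proposition 5.10

By compactness, a pool is incomplete exactly when some nonzero skew-symmetric $M$ of rank at most $2p$ has $P_sMP_s^\top=0$ for all $s$.

**(a).** Write such an $M$ as $\sum_{i\le k}\alpha_i(u_iv_i^\top-v_iu_i^\top)$, with orthonormal vectors and $k\le p$. Let the first $k$ columns of $X$ be the $v_i$. Let $G$ have columns $2\alpha_iu_i$, followed by zeros. For $F=\langle G,\cdot\rangle$ we have $M(X)=M\ne0$, so $X$ is a nonstationary fixed point.

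Now let the pool be complete. Consider a sweep $X^0,\dots,X^S$ with total decrease $\Delta$. Lemma 5.2 gives
$$\sum_s\|P_sM(X^{s-1})P_s^\top\|^2\le4L\Delta,\qquad\|X^s-X^0\|^2\le2S\Delta/L.$$
The map $M(\cdot)$ is $2L$-Lipschitz on the initial sublevel set. So (7) yields $\gamma\|M(X^0)\|^2\le8L\Delta+16S^2L\Delta\le24S^2L\Delta$. Apply (3) and sum over the sweeps.

**(b).** For a smaller pool, Lemma A.3(b) gives $X$ and $\xi$ such that $F=\langle\xi,\cdot\rangle$ has $M(X)\ne0$ and all $P_sM(X)P_s^\top=0$. This proves the lower bound.

For the upper bound, fix a skew-symmetric $M$ of rank $2k$, and consider $\{G\in\mathbb R^{r\times n}:GMG^\top=0\}$. Modulo $\ker M$, the rows of $G$ span an isotropic subspace of a symplectic space of dimension $2k$. Let its dimension be $i$, where $i\le j:=\min\{k,r\}$. Such subspaces form a manifold of dimension $i(2k-i)-\binom i2$. The corresponding set of matrices $G$ therefore has codimension $(r-i)(2k-i)+\binom i2$.

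Passing from $i$ to $i+1\le j$ changes this number by $3i+1-r-2k<0$. The least codimension is thus $d_k=j(2r-j-1)/2$.

Skew-symmetric matrices of rank $2k$ and norm one form a manifold of dimension $k(2n-2k-1)-1$. Suppose that
$$S\ge\rho_k:=k(2n-2k-1)/d_k .$$
Then the semialgebraic set of tuples $(M,G_1,\dots,G_S)$, with $M$ in this manifold and all $G_sMG_s^\top=0$, has dimension less than $Srn$. Its projection to $(G_s)_s$ has measure zero. So almost every pool is complete if $S\ge\rho_k$ for all $k\le\min\{p,n/2\}$. Since $d_k\ge jr/4$, we have $\rho_k\le8n(p+r)/r^2$.

**(c).** For $k\le r$,
$$\rho_k=4+\frac{4n-8r+2}{2r-k-1}.$$
If $n\ge2r$, this increases in $k$. For $k\ge r$ we have $\rho_k=\big(\binom n2-\binom{n-2k}2\big)/\binom r2$. So all $\rho_k\le\binom n2/\binom r2$.

If $n<2r$, the largest value is $\rho_1=(2n-3)/(r-1)<4$, and $\rho_1\le3$ exactly when $2n/r\le3$. As $2n/r>2$, we get $\rho_1\le\lceil2n/r\rceil$. This proves sufficiency.

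For necessity, the rank restriction in (7) is now vacuous, so $S\binom r2\ge\binom n2$. Suppose next that $Sr<2n$. The system $P_s(x+sy)=0$, $s=1,\dots,S$, then has a nonzero solution $(x,y)$. If $x$ and $y$ are independent, every frame annihilates $xy^\top-yx^\top$.

Otherwise, both are multiples of some $z\ne0$, and $P_sz=0$ for all $s$ with at most one exception $s_0$. Choose $0\ne z'\in\ker P_{s_0}$ if there is an exception, and any $z'$ independent of $z$ if there is none. Every frame annihilates the nonzero matrix $zz'^\top-z'z^\top$. In both cases the pool is incomplete. ∎

### A.7 Proof of Proposition 5.11

Let $w_s$ be the weights of the law $w$ in Lemma A.4, and put $Q_s=P_s^\top P_s$. On skew-symmetric matrices, define $\Phi(M)=\sum_sw_sQ_sMQ_s$. Then $0\preceq\Phi\preceq I$, and $\ker\Phi$ has at least half the full dimension. So for some $i\ne j$, the projection of $M_0=(e_ie_j^\top-e_je_i^\top)/\sqrt2$ onto $\ker\Phi$ has squared norm at least $1/2$.

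The matrix $M=(I-\Phi)^tM_0$ has rank at most $2(S+1)^t$ and satisfies
$$\|M\|^2\ge\frac12,\qquad\langle M,\Phi M\rangle\le\max_{0\le x\le1}x(1-x)^{2t}\le\frac1{2t}.$$
Since $2(S+1)^{t+1}\le p$, we can choose $X$ whose range contains the ranges of $M$ and of all $Q_sM$. Then $\xi=MX/\|M\|$ is a unit tangent vector. For $\delta\in\mathcal T_{P_s}(X)$, (12) gives
$$\langle MX,\delta\rangle=\langle Q_sM,R\rangle=\langle MQ_s,R\rangle=\langle Q_sMQ_s,R\rangle .$$
Hence $\sum_sw_s\|\Pi_{P_s,X}\xi\|^2\le\langle M,\Phi M\rangle/\|M\|^2\le1/t$, and Lemma A.4 applies. ∎
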